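\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,linkcolor=black,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tX}{\widetilde X}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}

\title{The heat kernel distance test on sparse block models:\\ a sharp lower bound on the sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

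\begin{document}
\maketitle

\begin{abstract}
Lasalle's heat kernel distance process turns a pair of graphs into a curve indexed by the diffusion time, and yields a bootstrap two-sample test. We determine the sample size that this test needs to tell an Erd\H{o}s--R\'enyi graph on $n$ vertices from a block model with two equal assortative communities and the same constant average degree. For a fixed time horizon and two samples of $N$ pairs, with $n,N\to\infty$, the power tends to the level if $N/n\to0$ and to one if $N/n\to\infty$. This holds however strong the communities are, although a bounded sample suffices for a test that counts triangles. Our main tool is a coupling of the two models under which the heat traces, and the squared distances, differ by $O(1)$ on bounded time intervals. It extends the lower bound to every test that observes the curves in white noise of fixed amplitude. When the average degree exceeds one and edges between the communities are allowed, this last bound holds on an infinite horizon, up to a power of $\log n$.
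\end{abstract}

\section{Introduction}

Heat diffusion is a popular way to compare networks, because one parameter moves the comparison from small neighborhoods to large structures. The graph diffusion distance \cite{HGJ} compares heat kernels in the Frobenius norm, and the NetLSD signature \cite{NetLSD} compares their traces. Lasalle \cite{Las} put this approach on a statistical footing. He keeps the distance at every diffusion time, which defines the Heat Kernel Distance (HKD) process, and proves a functional central limit theorem for it. He obtains a two-sample test that is consistent, for a fixed graph size $n$, whenever the two mean curves differ.

That paper gives two reasons to hope that the test remains efficient on large graphs. The rate in its Gaussian approximation does not involve $n$, and in simulations on Erd\H{o}s--R\'enyi (ER) graphs the test works near the Neyman--Pearson detection boundary. The joint role of the graph size and the sample size is left as a question \cite[Section 6]{Las}. One of the main benchmarks of \cite{Las} opposes ER graphs to a stochastic block model (SBM) with two equal communities, and serves to illustrate the benefit of using several diffusion times. We study this benchmark for large graphs of constant average degree.

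When the graphs themselves are observed, the problem is well understood. Short cycles have different frequencies in the two models. Above the Kesten--Stigum threshold they separate the models from a single graph \cite{MNS}, and so does the non-backtracking spectrum \cite{BLM}. When the average degree diverges, linear spectral statistics of the adjacency matrix also detect the communities \cite{BM}.

At constant degree, the extreme eigenvectors of the usual matrices are known to be unreliable \cite{Krz}. This does not settle the case of statistics that use the whole spectrum. Central limit theorems for such statistics are proved in \cite{ST,ZZ}. The closest result that we know is \cite[Corollary 3.12]{ZZ}: at their natural scale $\sqrt n$, finitely many centered adjacency moments have the same Gaussian limit in the two models. A sharp bound on the sample size requires a comparison at scale $1$. For other results on two-sample tests built from network statistics, see \cite{GGCL} and \cite{Dan}. The latter reports that several common graph metrics miss changes that preserve the degrees.

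\subsection{Our contributions}

We fix the average degree and the strength of two equal assortative communities, and let $n$ grow.

Our main result is a coupling (Theorem~\ref{th:coupling}). An ER--ER pair and an ER--SBM pair can be built on the same probability space so that their squared HKD curves differ by $O(1)$ on any bounded time interval. The same holds for the heat traces. For comparison, at a small fixed time the squared distance has mean of order $n$ and standard deviation of order $\sqrt n$. At any fixed time the distances themselves then differ by $O(n^{-1/2})$, and this order cannot be improved at small fixed times (Proposition~\ref{prop:mean}). The communities may be arbitrarily strong: the SBM may even consist of two halves with no edge between them.

We deduce that, for a fixed horizon, the test of \cite{Las} goes from trivial power to full power when the sample size $N$ crosses the order $n$ (Theorem~\ref{th:test}). Its level is asymptotically correct however slowly $N$ grows. Large graphs therefore do not harm its calibration on this benchmark, but they cost a factor $n$ in sample size against the Neyman--Pearson test.

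Changing the test statistic does not help if the curves have limited precision (Theorem~\ref{th:all}). In white noise of fixed amplitude, every test needs $N$ of order at least $n$. If the average degree exceeds one and edges between the communities are allowed, longer diffusion times gain at most a power of $\log n$.

These results do not contradict \cite{Las}, whose theorems concern fixed $n$ and whose simulations use dense graphs. They do not cover the heat persistence distance, which is the second process introduced there.

\subsection{Organisation}

Section~\ref{sec:model} describes the models and the test. Section~\ref{sec:general} gives a coupling theorem for general statistics of sparse graphs. It is applied to the HKD process in Section~\ref{sec:hkd}, where the lower bounds are stated. All proofs are in the appendix.

\section{Comparing sparse random graphs with heat kernels}\label{sec:model}

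\subsection{Background and definitions}

Let $\bbX$ be the finite set of pairs $x=(G,G')$ of simple unweighted graphs on $\{1,\dots,n\}$. With $w_{ij}=e_i-e_j$, the Laplacian of $G$ is $L=\sum_{\{i,j\}\in G}w_{ij}w_{ij}^\top$, and $L'$ is that of $G'$. The HKD, its square and the heat trace of $G$ are
\[
D_t(x)=\|e^{-tL}-e^{-tL'}\|_F,\qquad Y_t(x)=D_t(x)^2,\qquad Z_t(x)=\tr e^{-tL}.
\]
A dot denotes a derivative in $t$. We will use the bound $D_t\le\min(\sqrt n,\,n^{3/2}t)$ of \cite[Proposition 7]{Las}.

Let $n$ be even. Set $\sigma_i=1$ for $i\le n/2$ and $\sigma_i=-1$ otherwise. Fix $d>0$. For $\theta\in[0,1]$, let $P_\theta$ be the law on $\bbX$ under which all edges are independent, each edge of $G'$ has probability $d/n$, and the edge $\{i,j\}$ of $G$ has probability
\[
p_{ij}=\frac dn\,(1+\theta\sigma_i\sigma_j).
\]
We fix $\beta\in(0,1]$. In the terminology of \cite{Las}, $P_0$ is the ER--ER distribution and $P_\beta$ is an ER--SBM distribution. The Kesten--Stigum threshold is $d\beta^2=1$.

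We write $P_\theta f$ for the mean of $f$ under $P_\theta$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The positive constants $c,C$ may change from line to line. They depend only on $d$, on $\beta$, and on the horizon $T$ when one is fixed. We always assume that $n$ is large enough in terms of these parameters. In particular $p_{ij}\le1/2$.

\subsection{The testing problem}

We observe two independent samples, each made of $N$ i.i.d.\ pairs of graphs. The first is drawn from $P_0$. The second is drawn from $P_0$ under the null hypothesis and from $P_\beta$ under the alternative.

Fix a horizon $T\in(0,\infty)$ and a level $\alpha\in(0,1)$. The \emph{HKD test} \cite[Section 3.3 and Algorithm 2]{Las} uses the statistic
\[
S=\sqrt{N/2}\ \sup_{0\le t\le T}\big|\overline D^{(1)}_t-\overline D^{(2)}_t\big|,
\]
where $\overline D^{(1)}$ and $\overline D^{(2)}$ are the two empirical mean curves. Let $S^*$ be the same statistic computed from $2N$ curves drawn with replacement from the pooled data. The test rejects when $S$ exceeds the upper $\alpha$-quantile of $S^*$ given the data. As in the theorems of \cite{Las}, we use the exact conditional quantile.

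The problem is easy when the graphs are available. Under $P_\theta$, the number of triangles of $G$ has mean $d^3(1+\theta^3)/6+O(1/n)$ and bounded variance. By Chebyshev's inequality, any prescribed error probabilities are reached with a sample size that does not depend on $n$.

\section{General statistics of sparse graphs}\label{sec:general}

In this section we give a condition on the effect of one edge under which a statistic has almost the same law under $P_0$ and $P_\beta$.

\subsection{Background and definitions}

Write $x\sim x^*$ if the two pairs differ by one edge of one of the two graphs. A \emph{vertex function} is a map $a:\bbX\to\bbC^n$ that is equivariant: relabeling both graphs by a permutation permutes the coordinates of $a$ in the same way. We set
\[
\|a\|_\A=\max_{x,i}|a_i(x)|+\max_{x\sim x^*}\sum_i|a_i(x)-a_i(x^*)|.
\]
A \emph{pair function} is any map $\Phi:\bbX\to\bbC^{n\times n}$. We set
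\[
\|\Phi\|_\B=\inf\Big\{\sum_k\|a^k\|_\A\|b^k\|_\A+\max_x\|M(x)\|_\op\ :\ \Phi_{ij}=\sum_k a^k_ib^k_j+M_{ij}\Big\},
\]
where the sum is finite, the $a^k,b^k$ are vertex functions and $M$ is a pair function. This is a norm on a finite-dimensional space, and it dominates $\max_{x,i,j}|\Phi_{ij}(x)|$.

Both kinds of terms are almost orthogonal to the community pattern $\sigma_i\sigma_j$. For the products this follows from symmetry and concentration, and for $M$ it follows from the bound on the operator norm.

\subsection{A coupling theorem}

Let $(\Omega,\mu)$ be a finite measure space, let $H$ be the real space $L^2(\mu)$, and let $F:\bbX\to H$. We make one assumption, with a parameter $\kappa>0$.

\begin{itemize}
\item[\textbf{(E)}] There are maps $u_{ij}:\bbX\to H$, with $u_{ij}=u_{ji}$ and $u_{ii}=0$, such that
\[
F(G\cup\{\{i,j\}\},G')-F(G,G')=u_{ij}(G,G')\quad\text{whenever } i\ne j \text{ and } \{i,j\}\notin G,
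\]
and the pair functions $u(\omega)$, $\omega\in\Omega$, satisfy $\int\|u(\omega)\|_\B^2\,d\mu(\omega)\le\kappa^2$.
\end{itemize}

Let $V\subset H$ be the finite-dimensional space spanned by the values of $F$ and of the $u_{ij}$. Let $\gamma_V$ be its standard Gaussian measure.

\begin{theorem}\label{th:general}
Under \textbf{\textup{(E)}}, there is a coupling of $(X,\xi)\sim P_0\otimes\gamma_V$ and $(\tX,\tilde\xi)\sim P_\beta\otimes\gamma_V$ such that
\[
\E\,\big\|F(X)+\kappa\xi-F(\tX)-\kappa\tilde\xi\big\|_H^2\le C\kappa^2,
\]
where $C$ depends only on $d$.
\end{theorem}

A statistic satisfying \textbf{(E)} may fluctuate on the scale $\kappa\sqrt n$. After smoothing at scale $\kappa$, the theorem matches the two laws at scale $\kappa$, which is our bound on the effect of a single edge.

The proof is in Appendix~\ref{app:general}. It uses two known devices. The first is an interpolation between sparse graph models, as in \cite{BGT}. The second is the control of a Wasserstein distance by Gaussian smoothing and a velocity field, as in \cite{Bon}. The norm $\|\cdot\|_\B$ is designed to bound this velocity independently of $n$.

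\section{Back to the heat kernel distance}\label{sec:hkd}

\subsection{Coupling of the processes}

Let $\ell(t)=\log(e+1/t)$.

\begin{theorem}\label{th:coupling}
Let $d>0$ and $\beta\in(0,1]$. There are a coupling of $X\sim P_0$ and $\tX\sim P_\beta$ and a random variable $\Xi$ with $\E\,\Xi^2\le C$ such that, simultaneously for all $t>0$,
\begin{align}
|Z_t(X)-Z_t(\tX)|+|Y_t(X)-Y_t(\tX)|&\le\Xi\;t\,\ell(t)^2(1+t)^7,\label{eq:cY}\\
|D_t(X)-D_t(\tX)|&\le\frac{\Xi}{\sqrt n}\;\ell(t)^2(1+t)^8.\label{eq:cD}
\end{align}
If moreover $d>1$ and $\beta<1$, the same coupling satisfies
\begin{equation}\label{eq:cinf}
\E\sup_{t\ge0}|D_t(X)-D_t(\tX)|^2\le\frac{C(\log n)^{80}}{n}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:hkd}. We have not optimized the powers of $1+t$ and of the logarithms. The power of $n$ is optimal, because no coupling can do better than the difference of the means.

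\begin{proposition}\label{prop:mean}
Fix $d>0$, $\beta\in(0,1]$ and $T\in(0,\infty)$. There is $t_1\in(0,T]$, independent of $n$, such that
\[
\sup_{0\le t\le T}|P_0D_t-P_\beta D_t|\le\frac C{\sqrt n}
\qquad\text{and}\qquad
\inf_{t_1/2\le t\le t_1}\big(P_0D_t-P_\beta D_t\big)\ge\frac c{\sqrt n}.
\]
\end{proposition}

In particular, the consistency condition of \cite[Theorem 3]{Las} holds for every large $n$.

\subsection{Two-sample test and sample size}

\begin{theorem}\label{th:test}
Fix $d>0$, $\beta\in(0,1]$, $T\in(0,\infty)$ and $\alpha\in(0,1)$, and let $n,N\to\infty$. The probability that the HKD test rejects tends
\begin{enumerate}
\item to $\alpha$ under the null hypothesis;
\item to $\alpha$ under the alternative, if $N/n\to0$;
\item to $1$ under the alternative, if $N/n\to\infty$.
\end{enumerate}
\end{theorem}

In this theorem the curves are computed exactly.

\subsection{Other tests and longer diffusion times}

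One could try to improve the test by studentizing, by selecting diffusion times, or by comparing more than the means. To cover all such changes at once, we allow any test but limit the precision of the curves.

Let $\nu$ be a probability measure on $[0,\infty)$ and let $\eta>0$. Both may depend on $n$. We say that a curve $D$ is \emph{observed in noise $(\nu,\eta)$} if the data are the variables $\int hD\,d\nu+\eta W(h)$ for $h\in L^2(\nu)$, where $W$ is a standard Gaussian white noise on $L^2(\nu)$. The noises are independent of each other and of the graphs. The \emph{advantage} of a test is its rejection probability under the alternative minus its rejection probability under the null hypothesis. Tests may depend on all the parameters.

\begin{theorem}\label{th:all}
Fix $d>0$ and $\beta\in(0,1]$.
\begin{enumerate}
\item Let $\nu$ be uniform on $[0,T]$, with $T$ fixed. Every test based on the curves observed in noise $(\nu,\eta)$ has advantage at most $C\sqrt{N/(n\eta^2)}$. Some such test has advantage tending to $1$ if $N/(n(1+\eta^2))\to\infty$.
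\item Let $d>1$ and $\beta<1$. For any $\nu$, every test based on the curves observed in noise $(\nu,\eta)$ has advantage at most $C(\log n)^{40}\sqrt{N/(n\eta^2)}$.
\item Let $d>1$ and $\beta<1$, and consider a deterministic test based on the curves on $[0,\infty)$. Assume that under the null hypothesis, with probability at least $1-\alpha$, it accepts every perturbation of the data that moves each curve by at most $\eta$ in the uniform norm. Then its power on the exact curves is at most $\alpha+C(\log n)^{80}N/(n\eta^2)$.
\end{enumerate}
\end{theorem}

For fixed $\eta$ and $T$, the optimal sample size is thus of order $n$. A fixed $\eta$ is a small relative error, since the curves have height of order $\sqrt n$. The third statement applies to tests that must tolerate numerical errors, such as those of the approximate heat kernels suggested in \cite{Las} for large graphs.

Proposition~\ref{prop:mean} and Theorems~\ref{th:test} and~\ref{th:all} are proved in Appendix~\ref{app:stat}.

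\section{Conclusion}

On the two-community benchmark at constant degree, the HKD test with a fixed horizon is correctly calibrated, but it needs a number of pairs proportional to the number of vertices. At fixed precision this loss comes from the curve itself, and no other test statistic removes it. In the supercritical case with connected communities, the choice of diffusion times changes this by logarithmic factors at most.

Several questions remain. Theorem~\ref{th:all} does not determine the optimal sample size when $\eta\to0$, and it says nothing about unrestricted tests on exact curves. We do not know at which growing degree the HKD test becomes efficient. Finally, the heat persistence distance records individual loops, so it may detect the short cycles that separate the two models.

\section*{Appendix}
\appendix

\section{Proof of Theorem~\ref{th:general}}\label{app:general}

In this section the constants depend only on $d$. We write $A_e$ for the indicator of a possible edge $e$ of either graph, $p_e$ for its probability, and $A_{ij}$ for the adjacency matrix of $G$.

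\begin{lemma}\label{lem:conc}
Let $f:\bbX\to\bbC$ satisfy $|f(x)-f(x^*)|\le b$ for $x\sim x^*$. Then $\|f-P_\theta f\|_8\le Cb\sqrt n$ under every $P_\theta$.
\end{lemma}

\begin{proof}
Reveal the edges one by one. The increments of the Doob martingale of $f$ have the form $(A_e-p_e)b_e$ with $|b_e|\le b$. Since $(A_e-p_e)^2\le A_e+p_e$, Burkholder's inequality gives
\[
\|f-P_\theta f\|_8\le Cb\,\Big\|\sum_e(A_e+p_e)\Big\|_4^{1/2}\le Cb\sqrt n.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:algebra}
The norm $\|\cdot\|_\B$ is submultiplicative for the entrywise product. Moreover, under every $P_\theta$,
\begin{equation}\label{eq:orth}
\Big\|\frac1n\sum_{i,j}\sigma_i\sigma_j\Phi_{ij}\Big\|_2\le C\|\Phi\|_\B .
\end{equation}
\end{lemma}

\begin{proof}
The norm $\|\cdot\|_\A$ is submultiplicative by the product rule. The entrywise product of $(a_ib_j)$ and $M$ is $\operatorname{diag}(a)M\operatorname{diag}(b)$, whose operator norm is at most $\|a\|_\A\|b\|_\A\|M\|_\op$. The operator norm is submultiplicative for the entrywise product, since this product is a submatrix of the Kronecker product. These three facts give the first claim.

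A permutation that exchanges the two communities preserves $P_\theta$ and changes $\sigma$ into $-\sigma$. Hence $\sum_i\sigma_ia_i$ has mean zero for every vertex function $a$. By Lemma~\ref{lem:conc}, its $L^4$ norm is at most $C\sqrt n\|a\|_\A$. The Cauchy--Schwarz inequality then gives $\|\sum_{i,j}\sigma_i\sigma_ja_ib_j\|_2\le Cn\|a\|_\A\|b\|_\A$. Finally, $|\sigma^\top M\sigma|\le n\|M\|_\op$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
By scaling we may take $\kappa=1$. Let $\varphi$ be the density of $\gamma_V$, and let $\rho_\theta(y)=P_\theta[\varphi(y-F)]$ be the density of $F+\xi$ under $P_\theta\otimes\gamma_V$. Differentiating in each edge probability, and conditioning on the absence of that edge, gives
\[
\partial_\theta\rho_\theta(y)=P_\theta\Big[\sum_{i,j}c_{ij}\big(\varphi(y-F-u_{ij})-\varphi(y-F)\big)\Big],
\qquad
c_{ij}=\frac d{2n}\,\sigma_i\sigma_j\,\frac{1-A_{ij}}{1-p_{ij}}.
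\]
We have $\sum_{i,j}|c_{ij}-\frac d{2n}\sigma_i\sigma_j|\le\frac dn\sum_{i,j}(A_{ij}+p_{ij})$, which is bounded in $L^2$. So \eqref{eq:orth} yields
\begin{equation}\label{eq:corth}
\Big\|\sum_{i,j}c_{ij}\Phi_{ij}\Big\|_2\le C\|\Phi\|_\B .
\end{equation}

Next, $\varphi(y-u)-\varphi(y)=-\operatorname{div}\big(u\int_0^1\varphi(y-su)\,ds\big)$. Hence $\partial_\theta\rho_\theta+\operatorname{div}(\rho_\theta v_\theta)=0$, where
\[
v_\theta(y)=\E[\,U\mid F+\xi=y\,],\qquad
U=\sum_{i,j}c_{ij}u_{ij}\int_0^1e^{s\langle u_{ij},\xi\rangle-s^2\|u_{ij}\|_H^2/2}\,ds .
\]
To compute $\E\|U\|_H^2$, we first integrate in $\xi$. The product of the exponentials attached to $(s,u)$ and $(s',u')$ has mean $e^{ss'\langle u,u'\rangle}$. Moreover $r\int_0^1\!\int_0^1e^{ss'r}\,ds\,ds'=\sum_{k\ge1}r^k/(k\,k!)$. Therefore
\begin{align*}
\E\|U\|_H^2
&=\sum_{k\ge1}\frac1{k\,k!}\,P_\theta\Big[\sum_{i,j,i',j'}c_{ij}c_{i'j'}\langle u_{ij},u_{i'j'}\rangle^k\Big]\\
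&=\sum_{k\ge1}\frac1{k\,k!}\int_{\Omega^k}\Big\|\sum_{i,j}c_{ij}\,u_{ij}(\omega_1)\cdots u_{ij}(\omega_k)\Big\|_2^2\,d\mu^{\otimes k}.
\end{align*}
By \eqref{eq:corth}, submultiplicativity and \textbf{(E)}, each integral is at most $C(\int\|u(\omega)\|_\B^2\,d\mu)^k\le C$. Jensen's inequality gives $\int\|v_\theta\|_H^2\rho_\theta\le C$.

A weakly continuous solution of the continuity equation with finite second moments satisfies
\[
W_2(\rho_0,\rho_\beta)\le\int_0^\beta\Big(\int\|v_\theta\|_H^2\,\rho_\theta\Big)^{1/2}d\theta,
\]
where $W_2$ is the quadratic Wasserstein distance \cite[Theorem 8.3.1]{AGS}. Thus $W_2(\rho_0,\rho_\beta)\le C$. Take an optimal coupling of the two sums, and draw $(X,\xi)$ and $(\tX,\tilde\xi)$ from their conditional laws given these sums.
\end{proof}

\section{Application to the heat kernel distance}\label{app:hkd}

\subsection{The effect of one edge}

For a function $f$ of the two Laplacians, set $\nabla_{ij}f=f(L+w_{ij}w_{ij}^\top,L')-f(L,L')$. For scalar $f$ this defines a symmetric pair function $\nabla f$ that vanishes on the diagonal.

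\begin{proposition}\label{prop:edge}
There is an absolute constant $C$ such that, for all $t>0$,
\[
\|\nabla Z_t\|_\B+\|\nabla Y_t\|_\B\le Ct(1+t)^5,\qquad
\|\nabla\dot Z_t\|_\B+\|\nabla\dot Y_t\|_\B\le C(1+t)^5 .
\]
\end{proposition}

\begin{proof}
For an equivariant matrix-valued function $M$ on $\bbX$, put
\[
[M]=\max_x\|M(x)\|_\op+\max_{x\sim x^*}\|M(x)-M(x^*)\|_{S_1},
\]
where $\|\cdot\|_{S_1}$ is the trace norm. This norm is submultiplicative for the matrix product. The diagonal of $M$ is a vertex function of norm at most $[M]$. Hence the pair function
\[
q(M)_{ij}=w_{ij}^\top Mw_{ij}=M_{ii}+M_{jj}-M_{ij}-M_{ji}
\]
satisfies $\|q(M)\|_\B\le4[M]$.

\emph{The resolvent.} Let $z\ne0$ with $|\arg z|\le3\pi/4$. Put $R=R(z)=(z+L)^{-1}$ and $\chi=e^{\ii\arg(z)/2}$. For $s\ge0$ we have $|z+s|\ge|z|/\sqrt2$, and the arguments of $\chi$ and of $\chi/(z+s)$ lie in $[-3\pi/8,3\pi/8]$. By the spectral theorem, $\operatorname{Re}(\chi R_{ii})\ge0$ and, for every real vector $w$,
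\begin{equation}\label{eq:denom}
|1+w^\top Rw|\ge\operatorname{Re}\big(\chi(1+w^\top Rw)\big)\ge c\,\big(1+|z|\,\|Rw\|^2\big).
\end{equation}
The Sherman--Morrison formula reads
\begin{equation}\label{eq:SM}
\nabla_{ij}R=-K_{ij}\,Rw_{ij}w_{ij}^\top R,\qquad K_{ij}=\frac1{1+R_{ii}+R_{jj}-2R_{ij}} .
\end{equation}
By \eqref{eq:denom}, $|K_{ij}|\le C$ and $\|\nabla_{ij}R\|_{S_1}\le C/|z|$. Consequently $[R]\le C/|z|$.

\emph{The denominator.} Define
\[
J_{ij}=\frac1{1+R_{ii}+R_{jj}}=\chi\int_0^\infty e^{-s\chi}\,e^{-s\chi R_{ii}}\,e^{-s\chi R_{jj}}\,ds .
\]
On the right half-plane, $\zeta\mapsto e^{-\zeta}$ is bounded by $1$ and is $1$-Lipschitz. So the vertex function $(e^{-s\chi R_{ii}})_i$ has norm at most $1+s[R]$. Since $\operatorname{Re}\chi\ge c$, we get $|J_{ij}|\le C$ and $\|J\|_\B\le C(1+[R])^2$. Now write
\[
K_{ij}=J_{ij}+2R_{ij}J_{ij}^2+4R_{ij}^2J_{ij}^2K_{ij}.
\]
By Lemma~\ref{lem:algebra}, the second term has $\B$-norm at most $2[R]\,\|J\|_\B^2$. The entries of the third term are bounded by $C|R_{ij}|^2$. Its absolute row and column sums, and hence its operator norm, are at most $C[R]^2$. Therefore
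\begin{equation}\label{eq:K}
\|K\|_\B\le C(1+1/|z|)^5 .
\end{equation}

\emph{The heat kernel.} Let $\Gamma$ be the contour that comes from infinity along $\arg\zeta=-2\pi/3$, follows the unit circle counterclockwise, and leaves along $\arg\zeta=2\pi/3$. For complex $t\ne0$ with $|\arg t|\le\pi/12$,
\[
e^{-tL}=\frac1{2\pi\ii t}\int_\Gamma e^\zeta R(\zeta/t)\,d\zeta .
\]
On $\Gamma$ we have $|\arg(\zeta/t)|\le3\pi/4$ and $[R(\zeta/t)]\le C|t|$, and $|e^\zeta|$ is integrable. Thus $[e^{-tL}]\le C$, and likewise $[e^{-tL'}]\le C$. Let $M$ be the identity or $e^{-tL'}$. By \eqref{eq:SM},
\[
\tr\big(M\,\nabla_{ij}e^{-tL}\big)=-\frac1{2\pi\ii t}\int_\Gamma e^\zeta K_{ij}\,q(RMR)_{ij}\,d\zeta,
\]
where $K$ and $R$ are evaluated at $z=\zeta/t$. By \eqref{eq:K}, this pair function has $\B$-norm at most $C|t|(1+|t|)^5$.

The entire function $Y_t=\tr(e^{-tL}-e^{-tL'})^2$ satisfies $\nabla Y_t=\nabla Z_{2t}-2\tr(e^{-tL'}\nabla e^{-tL})$. The first bound of the proposition therefore holds in the whole sector $|\arg t|\le\pi/12$, with $|t|$ on the right. The second follows from Cauchy's formula on the circle of center $t$ and radius $t\sin(\pi/12)$.
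\end{proof}

\subsection{A bound for the positive Laplacian eigenvalues}

The next lemma is needed only for \eqref{eq:cinf}. Estimates of this kind are well known for ER graphs \cite{FR}. We include a proof because we need block models and a small failure probability.

\begin{lemma}\label{lem:gap}
Let $d>1$ and $0\le\theta\le\beta<1$. With $P_\theta$-probability at least $1-Cn^{-2}$, all positive eigenvalues of $L$ are at least $c(\log n)^{-3}$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Fix $d_0\in(1,d)$, and consider the block model with any $d'\in[d_0,d]$ in place of $d$. We claim that, uniformly in $d'$ and $k\le n$,
\begin{equation}\label{eq:two}
\Prob(\text{two components have at least $k$ vertices each})\le Cn^2e^{-c_1k}
\end{equation}
for some constant $c_1>0$.

Choose $\gamma>0$ with $d_0-4d\gamma\ge1+2\gamma$, and let $r=\lfloor\gamma n\rfloor$. Fix two vertices. Explore from the first one: process the discovered vertices in turn, querying one by one their possible edges to undiscovered vertices. Stop when $r$ vertices are discovered or the component is exhausted. If the second vertex was not discovered, explore from it in the same way, ignoring the vertices already found.

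At most $2r$ vertices are ever unavailable. Given the past, the number of available neighbors of the next vertex to be processed is thus a sum of independent Bernoulli variables with mean at least $1+2\gamma$. By the Chernoff bound, the probability that an exploration has fully processed $s$ vertices while discovering at most $(1+\gamma)s$ is at most $e^{-cs}$. We exclude these events for all $s\ge\min(k,r/(1+\gamma))$, at a cost $Ce^{-ck}$.

Suppose now that the two vertices lie in distinct components of size at least $k$. Then both explorations reach $r$ vertices, and each leaves at least $cn$ discovered vertices whose processing has not begun. No pair between these two sets has been queried, and each is an edge with probability at least $(1-\beta)/n$. They are all absent with probability at most $e^{-cn}$. A union bound over the two starting vertices proves \eqref{eq:two}.

\emph{Step 2.} For a vertex set $Q$, let $\partial Q$ be the set of edges leaving it. Let $E_k$ be the event that $G$ has two disjoint connected vertex sets $Q,Q'$ with $|Q|=k\le|Q'|$ and $|\partial Q|\le\varepsilon k$. Delete each edge of $G$ independently with probability $\delta$, which gives the model with $d'=(1-\delta)d$. On $E_k$, with conditional probability at least $\delta^{\varepsilon k}(1-\delta)^{2k}$, we delete $\partial Q$ and keep a tree on $k$ vertices in each of $Q$ and $Q'$. This produces two components of size at least $k$.

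Choose $\delta$, and then $\varepsilon$, so small that $d'\ge d_0$ and $\delta^\varepsilon(1-\delta)^2\ge e^{-c_1/2}$. By \eqref{eq:two}, $\Prob(E_k)\le Cn^2e^{-c_1k/2}$. So for a suitable $C_1$, with probability at least $1-Cn^{-2}$, no $E_k$ with $k\ge C_1\log n$ occurs.

\emph{Step 3.} Let $\mathcal C$ be a component with at least two vertices. Let $h$ be the minimum of $|\partial Q|/|Q|$ over $Q\subset\mathcal C$ with $0<|Q|\le|\mathcal C|/2$.

Some minimizer is connected and has a connected complement in $\mathcal C$. Indeed, any minimizer has a connected component $Q$ that is also a minimizer. If $\mathcal C\setminus Q$ is disconnected, none of its components exceeds half of $\mathcal C$, since the complement of such a component would beat $Q$. Their boundaries partition $\partial Q$ and their total size is at least $|Q|$. So one of them is a minimizer, and its complement is connected.

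On the event of Step 2, it follows that $h\ge\min(\varepsilon,1/(C_1\log n))$. The maximal degree is at most $\log n$ with probability at least $1-Cn^{-2}$. Cheeger's inequality \cite{Moh} bounds the first positive eigenvalue of $\mathcal C$ from below by $h^2$ divided by twice the maximal degree. This proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{th:coupling}}

\emph{Proof of \eqref{eq:cY}.} Let $\Omega$ consist of two copies of $(0,\infty)$, each with the finite measure
\[
d\mu=\frac{dt}{g(t)},\qquad g(t)=t\,\ell(t)^2(1+t)^{12}.
\]
Let $F$ be $\dot Z$ on the first copy and $\dot Y$ on the second. Since $\int(1+t)^{10}d\mu<\infty$, Proposition~\ref{prop:edge} gives \textbf{(E)} with an absolute constant $\kappa$. We take the coupling of Theorem~\ref{th:general}.

Put $\psi(t)=t\,\ell(t)^2(1+t)^7$. On either copy, consider the seminorm
\[
\|h\|_*=\sup_{t>0}\frac1{\psi(t)}\Big|\int_0^th(s)\,ds\Big| .
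\]
The integral equals $\langle h,k_t\rangle$ with $k_t=g\mathbf 1_{[0,t]}$. Moreover $\langle k_s,k_t\rangle=v(s\wedge t)$, where
\[
v(t)=\int_0^tg(s)\,ds\le Ct^2\ell(t)^2(1+t)^{12}.
\]
In particular $\|h\|_*\le C\|h\|_H$.

To bound the Gaussian terms, realize $\xi$ as $\sum_mW(h_m)h_m$, where $W$ is a white noise on $H$ and $(h_m)$ is an orthonormal basis of $V$. Then $\langle\xi,k_t\rangle=\E[W(k_t)\mid\xi]$, and $W(k_t)$ is a Brownian motion at time $v(t)$. Jensen's inequality, followed by Doob's inequality on each dyadic interval, gives
\[
\E\|\xi\|_*^2\le C\sum_{j\in\mathbb Z}\frac{v(2^{j+1})}{\psi(2^j)^2}\le C\sum_{j\in\mathbb Z}\frac1{\ell(2^j)^2(1+2^j)^2}\le C .
\]
The same holds for $\tilde\xi$. The triangle inequality now gives $\E\|F(X)-F(\tX)\|_*^2\le C$ on both copies. Since $Z_0=n$ and $Y_0=0$, this proves \eqref{eq:cY}.

\medskip
\emph{Proof of \eqref{eq:cD}.} Let $I$ be the number of vertices that are isolated in $G$ but not in $G'$. Let $i$ be such a vertex and let $j$ be one of its neighbors in $G'$. Then $(e^{-tL})_{ii}=1$. Since $e^{-s}\le1/(1+s)$ and inversion reverses the order of positive matrices,
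\[
(e^{-tL'})_{ii}\le\big((1+tL')^{-1}\big)_{ii}\le\big((1+tw_{ij}w_{ij}^\top)^{-1}\big)_{ii}=1-\frac t{1+2t}.
\]
Each vertex is counted in $I$ with probability at least $c$. Thus
\begin{equation}\label{eq:low}
Y_t\ge I\Big(\frac t{1+2t}\Big)^2\qquad\text{and}\qquad P_\theta I\ge cn .
\end{equation}
One edge changes $I$ by at most $2$. By Lemma~\ref{lem:conc}, the event $E=\{I(X)<P_0I/2\}$ has probability at most $Cn^{-4}$. Outside $E$ we use $|D_t(X)-D_t(\tX)|\le|Y_t(X)-Y_t(\tX)|/D_t(X)$, and on $E$ we use $D_t\le\sqrt n$. This gives \eqref{eq:cD} after replacing $\Xi$ by $C\Xi+n\mathbf 1_E$.

\medskip
\emph{Proof of \eqref{eq:cinf}.} Let $t_n=(\log n)^5$. For $t\le n^{-2}$, both distances are at most $n^{-1/2}$. For $n^{-2}\le t\le t_n$, \eqref{eq:cD} bounds their difference by $C\Xi(\log n)^{40}/\sqrt n$. Outside an event of probability $Cn^{-2}$, Lemma~\ref{lem:gap} applies to all four graphs. Each of their Laplacians then satisfies
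\[
\sup_{t\ge t_n}\|e^{-tL}-e^{-t_nL}\|_F\le\sqrt n\,e^{-c(\log n)^2}\le n^{-1/2}.
\]
The exceptional event contributes at most $n\cdot Cn^{-2}$ to the expectation. \qed

\section{Proofs of the statistical results}\label{app:stat}

\subsection{Small diffusion times}

Write $Y_t=\sum_{k\ge2}y_kt^k$, so that $y_2=\|L-L'\|_F^2$. The next lemma follows from the usual moment method for sparse matrices (see \cite{ZZ}), keeping track of the dependence on $k$.

\begin{lemma}\label{lem:taylor}
For all $k\ge2$ and $\theta\in[0,1]$,
\[
|P_\theta y_k-P_0y_k|\le C^k\qquad\text{and}\qquad\|y_k-P_\theta y_k\|_8\le C^k\sqrt n\quad\text{under }P_\theta .
\]
Moreover $P_0y_2-P_\theta y_2=d\theta(2+d\theta)+O(1/n)$, and $\Var y_2\ge cn$ under $P_\theta$.
\end{lemma}

\begin{proof}
The coefficient $y_k$ is a linear combination of the traces $\tau=\tr(L^aL'^{\,k-a})$, with coefficients of total absolute value $4\cdot2^k/k!$. It suffices to prove the first two bounds for $\tau$, with $C^kk!$ in place of $C^k$.

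Expand $\tau$ as a sum over sequences of $k$ possible edges, the first $a$ in $G$ and the others in $G'$. A sequence contributes the indicator that its edges are present, multiplied by the cyclic product of the scalar products of consecutive vectors $w_e$. This coefficient is invariant under relabeling and is at most $2^k$ in absolute value. It vanishes unless consecutive edges meet. Up to relabeling, there are at most $(2k+2)^k\le C^kk!$ such sequences.

Fix one of these patterns. Its distinct edges form a connected multigraph with $v$ vertices and $m\le k$ edges, where edges of $G$ and of $G'$ count as distinct. We sum $\prod_ep_e$ over the injective labelings of its vertices. If $m\ge v$, the sum is at most $n^v(2d/n)^m\le C^k$.

Otherwise the multigraph is a tree. The sum over \emph{all} labelings is then $nd^{v-1}$ for every $\theta$, as one sees by removing leaves and using $\sum_i\sigma_i=0$. The non-injective labelings contribute at most $v^2(2d)^{v-1}\le C^k$. Summing over the patterns gives $|P_\theta\tau-P_0\tau|\le C^kk!$.

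Next expand $P_\theta(\tau-P_\theta\tau)^8$ over $8$-tuples of sequences. A tuple contributes only if each sequence shares an edge with another one. Its union then has at most four components, so $v\le m+4$. Its contribution is at most $2^{8k+8}(2d/n)^m$ in absolute value. The sum over the labelings of one pattern is therefore at most $C^kn^4$. There are at most $(16k)^{16}(32k)^{8k}\le C^k(k!)^8$ patterns, which gives $\|\tau-P_\theta\tau\|_8\le C^kk!\sqrt n$.

For the last two claims, let $B$ be the difference of the adjacency matrices of $G$ and $G'$, so that $y_2=\sum_i(\sum_jB_{ij})^2+\sum_{i\ne j}B_{ij}^2$. Put $p=d/n$ and $b_{ij}=p\theta\sigma_i\sigma_j$. For $i\ne j$ we have $P_\theta B_{ij}=b_{ij}$ and $P_\theta B_{ij}^2=2p(1-p)+(1-2p)b_{ij}$. Since $\sum_{j\ne i}b_{ij}=-p\theta$,
\[
P_\theta y_2-P_0y_2=2(1-2p)\sum_{i\ne j}b_{ij}-\sum_{i\ne j}b_{ij}^2+np^2\theta^2=-2d\theta-d^2\theta^2+O(1/n).
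\]
Adding the edge $e$ to $G$ increases $y_2$ by $4+2w_e^\top(L-L')w_e$, where $L$ is computed without $e$. This increment has mean $4+O(1/n)$. Bessel's inequality for the orthogonal variables $A_e-p_e$, with $e$ ranging over the possible edges of $G$, gives
\[
\Var y_2\ge\sum_ep_e(1-p_e)\big(4+O(1/n)\big)^2\ge cn.\qedhere
\]
\end{proof}

\subsection{Fluctuations and means}

From now on $T$ is fixed. Choose $t_0\in(0,T]$ with $Ct_0\le1/2$, where $C$ is the constant of Lemma~\ref{lem:taylor}. Write $m_\theta(t)=P_\theta Y_t$.

\begin{lemma}\label{lem:fluct}
Let $\theta\in\{0,\beta\}$ and $U_t=D_t-P_\theta D_t$. Under $P_\theta$, for $0<t\le T$,
\[
P_\theta D_t\ge ct\sqrt n,\qquad\|U_t\|_8\le Ct,\qquad\E\Big(\int_0^T\dot U_s^2\,ds\Big)^2\le C .
\]
For every sufficiently small fixed $t>0$, we also have $\liminf_n\Var D_t>0$.
\end{lemma}

\begin{proof}
Write $m=m_\theta(t)$. By \eqref{eq:low}, $m\ge cnt^2$. We also have
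\[
\|Y_t-m\|_8\le Ct^2\sqrt n\qquad\text{and}\qquad\|\dot Y_t-\dot m\|_8\le Ct\sqrt n .
\]
For $t\le t_0$, this follows by summing the series with Lemma~\ref{lem:taylor}. For $t_0\le t\le T$, it follows from Lemma~\ref{lem:conc}. Indeed, by Proposition~\ref{prop:edge} and the symmetry of $Y$ in the two graphs, one edge changes $Y_t$ and $\dot Y_t$ by at most $C$.

Hence $\|D_t-\sqrt m\|_8\le\|Y_t-m\|_8/\sqrt m\le Ct$, which gives the first two claims. For almost every $t$,
\[
\frac d{dt}\big(D_t-\sqrt m\big)=\frac{\dot Y_t-\dot m}{2\sqrt m}-\dot D_t\,\frac{D_t-\sqrt m}{\sqrt m}.
\]
We have $|\dot D_t|\le\|L\|_F+\|L'\|_F$. This has $L^8$ norm at most $C\sqrt n$, because the degrees have bounded moments. So the right-hand side is bounded in $L^4$, uniformly in $t$. Subtracting its mean gives $\|\dot U_t\|_4\le C$, and the third claim follows.

Finally, Lemma~\ref{lem:taylor} gives $\sd(Y_t)\ge(ct^2-Ct^3)\sqrt n$ for $t\le t_0$. The identity $Y_t-m=2\sqrt m(D_t-\sqrt m)+(D_t-\sqrt m)^2$ and the bound $m\le n$ give $\sd(Y_t)\le2\sqrt n\,\sd(D_t)+C$. The last claim follows.
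\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
For $t_0\le t\le T$, the upper bound follows from \eqref{eq:cD}. For $t\le t_0$, we use
\begin{equation}\label{eq:means}
(P_0D_t-P_\beta D_t)(P_0D_t+P_\beta D_t)=m_0(t)-m_\beta(t)-\Var D_t(X)+\Var D_t(\tX).
\end{equation}
By Lemmas~\ref{lem:taylor} and~\ref{lem:fluct}, the right-hand side is $O(t^2)$, and the second factor on the left is at least $ct\sqrt n$. This completes the upper bound.

Lemma~\ref{lem:taylor} also gives $m_0(t)-m_\beta(t)\ge d\beta t^2-Ct^3$ for $t\le t_0$. For $t_1$ small enough, this is at least a positive constant on $[t_1/2,t_1]$. On that interval the two standard deviations in \eqref{eq:means} are bounded, and by \eqref{eq:cD} they differ by at most $\|D_t(X)-D_t(\tX)\|_2\le C/\sqrt n$. So the right-hand side of \eqref{eq:means} is at least $c$. Since $D_t\le\sqrt n$, the lower bound follows.
\end{proof}

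\subsection{Proof of Theorem~\ref{th:test}}

Let $\Delta$ be the difference of the two population mean curves. It vanishes under the null hypothesis. Under the alternative, $c\le\sqrt n\,\|\Delta\|_\infty\le C$ by Proposition~\ref{prop:mean}. Let $U^1,\dots,U^{2N}$ be the observed curves, each centered at its own population mean. Then
\[
S=\big\|\bbG_n+\sqrt{N/2}\,\Delta\big\|_\infty,\qquad\bbG_n=\frac1{\sqrt{2N}}\sum_{i=1}^N(U^i-U^{N+i}).
\]

It suffices to prove the stated limits along a further subsequence of any subsequence. By Lemma~\ref{lem:fluct}, the covariance functions of $\bbG_n$ are uniformly bounded and equicontinuous. We may thus assume that they converge to some $\Sigma$, which is not identically zero by the same lemma. Since $\bbG_n(0)=0$ and $\E\int_0^T\dot\bbG_n^2\le C$, the sequence $\bbG_n$ is tight in the space of continuous functions on $[0,T]$. The fourth moments are bounded, so Lyapunov's theorem applies to the finite-dimensional marginals. Hence $\bbG_n$ converges weakly to a continuous centered Gaussian process $\bbG$ with covariance $\Sigma$.

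We now treat the bootstrap. Each pooled curve is the sum of a centered curve $U^i$, a common curve, and either $\Delta$ or $0$. The common curve cancels in $S^*$. The terms in $\Delta$ change $S^*$ by a variable whose conditional second moment is at most $\|\Delta\|_\infty^2\to0$. What remains is the uniform norm of the analogue $\bbG_n^*$ of $\bbG_n$, built by resampling the $U^i$.

The conditional covariance of $\bbG_n^*$ is the empirical covariance of the $U^i$. By Chebyshev's inequality, it converges pointwise in probability to $\Sigma$. The empirical fourth moments of the $U^i_t$ and the empirical mean of $\int_0^T(\dot U^i)^2$ are bounded in probability. The previous argument therefore applies conditionally on the data. It shows that the conditional law of $S^*$ converges weakly, in probability, to the law of $\|\bbG\|_\infty$.

The distribution function of $\|\bbG\|_\infty$ is positive and log-concave on $(0,\infty)$, as for every centered Gaussian measure on a separable Banach space \cite{Bog}. Since $\Sigma\ne0$, it vanishes at $0$ and never reaches $1$. It is therefore continuous and strictly increasing on $[0,\infty)$. So the bootstrap threshold converges in probability to the upper $\alpha$-quantile of $\|\bbG\|_\infty$.

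In cases 1 and 2 we have $\sqrt N\|\Delta\|_\infty\to0$. Then $S$ converges in law to $\|\bbG\|_\infty$, and the rejection probability tends to $\alpha$. In case 3 we have $S\ge c\sqrt{N/n}-\|\bbG_n\|_\infty$, which tends to infinity in probability. \qed

\subsection{Proof of Theorem~\ref{th:all}}

For two fixed curves $f$ and $\tilde f$, the Kullback--Leibler divergence between their observations in noise $(\nu,\eta)$ is $\|f-\tilde f\|_{L^2(\nu)}^2/(2\eta^2)$. We average this over the coupling of Theorem~\ref{th:coupling}, using the joint convexity of the divergence, and add over the $N$ pairs of the second sample. Pinsker's inequality then bounds the advantage of any test by
\[
\frac{\sqrt N}{2\eta}\Big(\E\int|D_t(X)-D_t(\tX)|^2\,d\nu(t)\Big)^{1/2}.
\]
Since $\ell^4$ is integrable on $[0,T]$, \eqref{eq:cD} gives the bound in statement 1. Statement 2 follows in the same way from \eqref{eq:cinf}.

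For the converse in statement 1, apply the observations to $h=\mathbf 1_{[t_1/2,t_1]}$ and take the difference of the two sample averages. Its mean is $0$ under the null hypothesis and at least $c/\sqrt n$ under the alternative, by Proposition~\ref{prop:mean}. Its variance is at most $C(1+\eta^2)/N$, by Lemma~\ref{lem:fluct}. We reject above $c/(2\sqrt n)$ and apply Chebyshev's inequality.

For statement 3, use the same first sample under both hypotheses, and couple the second samples by $N$ independent copies of $(X,\tX)$. By \eqref{eq:cinf}, Markov's inequality and a union bound, all coupled curves are within $\eta$ of each other, except with probability $C(\log n)^{80}N/(n\eta^2)$. On this event the alternative data are an allowed perturbation of the null data. The test therefore accepts them, except on a further event of probability at most $\alpha$. \qed

\begin{thebibliography}{99}

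\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser, 2008.

\bibitem{BM} D. Banerjee and Z. Ma. Optimal hypothesis testing for stochastic block models with growing degrees. arXiv:1705.05305, 2017.

\bibitem{BGT} M. Bayati, D. Gamarnik and P. Tetali. Combinatorial approach to the interpolation method and scaling limits in sparse random graphs. \emph{Ann. Probab.} 41 (2013).

\bibitem{Bog} V. I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem{Bon} T. Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields} 178 (2020).

\bibitem{BLM} C. Bordenave, M. Lelarge and L. Massouli\'e. Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. \emph{Ann. Probab.} 46 (2018).

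\bibitem{Dan} S. Dan. Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503, 2026.

\bibitem{FR} N. Fountoulakis and B. Reed. The evolution of the mixing rate of a simple random walk on the giant component of a random graph. \emph{Random Structures Algorithms} 33 (2008).

\bibitem{GGCL} D. Ghoshdastidar, M. Gutzeit, A. Carpentier and U. von Luxburg. Two-sample tests for large random graphs using network statistics. arXiv:1705.06168, 2017.

\bibitem{HGJ} D. K. Hammond, Y. Gur and C. R. Johnson. Graph diffusion distance: a difference measure for weighted graphs based on the graph Laplacian exponential kernel. \emph{IEEE GlobalSIP}, 2013.

\bibitem{Krz} F. Krzakala, C. Moore, E. Mossel, J. Neeman, A. Sly, L. Zdeborov\'a and P. Zhang. Spectral redemption in clustering sparse networks. \emph{Proc. Natl. Acad. Sci. USA} 110 (2013).

\bibitem{Las} E. Lasalle. Heat diffusion distance processes: a statistically founded method to analyze graph data sets. arXiv:2109.13213, 2021.

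\bibitem{Moh} B. Mohar. Isoperimetric numbers of graphs. \emph{J. Combin. Theory Ser. B} 47 (1989).

\bibitem{MNS} E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields} 162 (2015).

\bibitem{ST} M. Shcherbina and B. Tirozzi. Central limit theorem for fluctuations of linear eigenvalue statistics of large random graphs. \emph{J. Math. Phys.} 51 (2010).

\bibitem{NetLSD} A. Tsitsulin, D. Mottin, P. Karras, A. Bronstein and E. M\"uller. NetLSD: hearing the shape of a graph. \emph{KDD}, 2018.

\bibitem{ZZ} X. Zhu and Y. Zhu. Central limit theorems for linear spectral statistics of inhomogeneous random graphs with graphon limits. arXiv:2412.19352, 2024.

\end{thebibliography}

\end{document}
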